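\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{procedure}{Procedure}[section]
\newenvironment{pf}[1]{\par\noindent{\bf Proof of #1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Balanced truncation of linear switched systems with dwell time: error bounds from the largest single-mode tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

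\begin{abstract}
We study the zero-state $L_2$ error of balanced truncation for linear switched systems with resets, where each mode has its own positive definite Gramians. Let $M$ be a decay rate certified by the Gramians, $\kappa$ a bound on the resets in the Gramian norms, $\mu$ the minimum dwell time, and $\delta=M\mu-2\ln\kappa$. Let $\tau$ be the largest sum of singular values discarded in any one mode, and $\theta$ the largest discarded value.

We prove that the error is at most $2\max\{1,1.146\kappa\}\tau$ if $\delta\ge0.273$, and at most $3\max\{1,\kappa\}(\tau+\theta\ln(4/\delta))$ for every smaller $\delta>0$. Neither bound accumulates contributions from different modes. If $M>0$, a model of the same orders with a feedthrough term achieves half of the first bound.

The constant in the first bound is optimal up to the factor $1.146$, for every $\kappa$. The logarithm is necessary for balanced truncation already when $\kappa=1$. We also show that the dwell-time bound in the preprint of Gosea, Petreczky, Antoulas and Fiter needs an additional factor $\max\{1,\kappa\}$, and we prove it with this factor.
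\end{abstract}

\section{Introduction}

Large dynamical models are often too expensive to simulate repeatedly or to use inside a controller. Model order reduction replaces them by small ones, preferably with a guarantee on the error. For linear time-invariant systems, balanced truncation (BT) \cite{moore} gives such a guarantee: the induced $L_2$ error is at most twice the \emph{tail}, that is, the sum of the discarded Hankel singular values \cite{enns,glover}. If a feedthrough term is allowed, a different reduced model has error at most the tail itself \cite{glover}.

A linear switched system (LSS) moves among finitely many linear modes, and its state may be reset at each switch \cite{liberzon}. The classical bound carries over when all modes share one pair of Gramians \cite{pwl}. Bounds under other assumptions come from bilinear \cite{pgb} and time-invariant \cite{su} reformulations. Piecewise balanced reduction, reviewed and applied in \cite{kmuv}, allows mode-dependent projections. Its general error estimate is a posteriori and has trajectory-dependent terms.

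We are concerned with a priori bounds when mode $q$ has its own singular values $\sigma_{q,1}\ge\dots\ge\sigma_{q,n_q}$, of which $r_q$ are kept. Gosea, Petreczky, Antoulas and Fiter \cite{gpaf} obtain such values from coupled Lyapunov equations. For a sufficiently long dwell time, their Theorem 4.2 states the error bound $2\beta$, where
\begin{equation}\label{beta}
\beta=\sum_{\ell=1}^{\max_q(n_q-r_q)}\eta_\ell,\qquad
\eta_\ell=\max_{q:\ \ell\le n_q-r_q}\sigma_{q,n_q-\ell+1}.
\end{equation}
Their dwell time depends on the truncation. (All references to \cite{gpaf} concern the arXiv version.) Gosea, Petreczky, Leth, Wisniewski and Antoulas \cite{hybrid} removed the dwell time for resets that are contractive in the Gramian norms. Their bound is $2\sum_q\sum_{i>r_q}\sigma_{q,i}$. Both bounds accumulate contributions from different modes. The time-varying bounds in \cite{lb,sr} likewise grow with the variation of the singular values.

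In this paper we show that, under a dwell time, the tail of the worst single mode suffices. With $D$ modes, this quantity is at most $\beta$ and can be smaller by a factor arbitrarily close to $D$. The reduced model is the one from \cite{gpaf}. The resets are arbitrary, and their size enters through a number $\kappa$. The dwell time is explicit and can be chosen independently of the truncation orders. It can approach the stability threshold $2M^{-1}\ln\kappa$ at a logarithmic cost (Theorem~\ref{main}). We also extend the factor-two improvement of \cite{glover} to this setting (Theorem~\ref{half}).

The dependence on $\kappa$ cannot be avoided. For each $\kappa>1$ we give a system that meets the assumptions of \cite{gpaf} and violates the bound $2\beta$ for every dwell time. The optimal constant in front of $\beta$ turns out to be $2\max\{1,\kappa\}$.

Our proof applies a positive real function to the balanced Gramian of each mode. The functions send all discarded values of all modes to one number, and they nearly agree with each other on the singular values. Several ingredients are known. The freedom in Lyapunov inequalities has been used to make singular values coincide \cite{hp,bdg}. The storage function for the error comes from \cite{sr,gpaf,hybrid}. Weights that depend on the time since the last switch are standard; see, for example, \cite{as}.

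Section 2 fixes the system class. Section 3 introduces the Gramians and the operation that we perform on them. Section 4 contains the error bounds and the preservation of stability. Section 5 gives examples with matching lower bounds, and Section 6 concludes.

\section{Linear switched systems}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L_2(0,\infty)$. Matrix inequalities refer to the semidefinite order.

\begin{definition}
Let $\Omega$ be a set of $D\ge2$ modes. A switching signal is a sequence $(q_1,t_1)(q_2,t_2)\ldots$ with $q_i\in\Omega$, $q_{i+1}\ne q_i$, $t_i>0$ and $T_i=t_1+\dots+t_i\to\infty$; we put $T_0=0$. It has dwell time $\mu\ge0$ if $t_i\ge\mu$ for all $i$. An LSS $\Sigma$ of orders $(n_q)$ is given by
\[
\dot x=A_{q_i}x+B_{q_i}u,\quad y=C_{q_i}x\quad\text{on }(T_{i-1},T_i],
\qquad x(T_i^+)=K_{q_i,q_{i+1}}x(T_i),
\]
where $A_q\in\mathbb R^{n_q\times n_q}$ and $K_{p,q}\in\mathbb R^{n_q\times n_p}$.
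\end{definition}

\begin{definition}
Let $y,y'$ be the outputs of two LSS $\Sigma,\Sigma'$ that start at zero and receive the same input and switching signal. We set
\[
\cE_\mu(\Sigma,\Sigma')=\sup\frac{\|y-y'\|_2}{\|u\|_2},
\]
with the supremum over $0\ne u\in L_2$ and all signals with dwell time $\mu$.
\end{definition}

The case $\mu=0$ is arbitrary switching.

\section{Energy Gramians for LSS}

\subsection{Decay rate and reset gain}

\begin{definition}
Let $M\ge0$ and $\kappa>0$. Positive definite matrices $P_q,Q_q$ are $(M,\kappa)$-Gramians of $\Sigma$ if, for all $q$ and all $p\ne q$,
\begin{gather}
A_qP_q+P_qA_q^T+MP_q+B_qB_q^T\le0,\quad
A_q^TQ_q+Q_qA_q+MQ_q+C_q^TC_q\le0,\label{flow}\\
K_{p,q}P_pK_{p,q}^T\le\kappa^2P_q,\qquad
K_{p,q}^TQ_qK_{p,q}\le\kappa^2Q_p.\label{jump}
\end{gather}
The infimum of the $\kappa$ that satisfy \eqref{jump} is the reset gain.
\end{definition}

Condition \eqref{flow} is the non-strict form of the relaxed Gramians of \cite{gpaf}. It has solutions with $M>0$ whenever all $A_q$ are Hurwitz. Condition \eqref{jump} holds for all large $\kappa$, so it does not restrict the system. When all transitions are allowed, the Gramians of \cite{hybrid} are $(M,1)$-Gramians with $M>0$. The Gramians used for reduction in \cite{gpaf} solve
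\begin{equation}\label{coupled}
\begin{aligned}
A_qP_q+P_qA_q^T+\sum_{p\ne q}K_{p,q}P_pK_{p,q}^T+B_qB_q^T&=0,\\
A_q^TQ_q+Q_qA_q+\sum_{p\ne q}K_{q,p}^TQ_pK_{q,p}+C_q^TC_q&=0.
\end{aligned}
\end{equation}

\begin{proposition}\label{source}
Positive definite solutions of \eqref{coupled} satisfy \eqref{flow} with $M=0$, and their reset gain is at most $(2\max_q|\tr A_q|)^{1/2}$. If the sums in \eqref{coupled} are positive definite, as in Assumption 4.3 of \cite{gpaf}, then \eqref{flow} holds with some $M>0$.
\end{proposition}

\begin{pf}{Proposition~\ref{source}}
We may take any $M\ge0$ for which the two sums dominate $MP_q$ and $MQ_q$, respectively. Multiplying the first equation by $P_q^{-1}$ and taking traces gives
\[
\tr\big(P_q^{-1/2}K_{p,q}P_pK_{p,q}^TP_q^{-1/2}\big)\le-2\tr A_q .
\]
The trace bounds the largest eigenvalue. The second equation is treated in the same way.
\end{pf}

\subsection{Positive real functions of Gramians}

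Let $\cF$ be the set of functions $\phi$ that are holomorphic with $\Re\phi\ge0$ on $\Re\lambda>0$, are real on $(0,\infty)$, and satisfy $\phi(\lambda)/\lambda\to1$ as $\lambda\to+\infty$. By Cauer's form of the Herglotz representation \cite{cauer}, each $\phi\in\cF$ can be written as
\begin{equation}\label{cauer}
\phi(\lambda)=\lambda+\int_{[0,\infty)}\frac{1+t}{\lambda+t\lambda^{-1}}\,d\nu(t)
\end{equation}
with a finite nonnegative measure $\nu$. In particular, $\phi(\lambda)\ge\lambda$ for $\lambda>0$. For every $\gamma>0$, the class $\cF$ contains
\[
\psi_\gamma(\lambda)=\gamma\coth\frac\gamma\lambda
=\gamma\,\frac{1+e^{-2\gamma/\lambda}}{1-e^{-2\gamma/\lambda}} .
\]

\begin{lemma}\label{calculus}
Let $P_q=Q_q=\Lambda_q$ be diagonal $(M,\kappa)$-Gramians. Let $\phi,\phi_q\in\cF$, $a>0$ and $k\ge1$. Suppose that $a\le\phi_q(\lambda)/\phi(\lambda)\le ak^2$ for every $q$ and every diagonal entry $\lambda$ of $\Lambda_q$. Then $P_q=Q_q=\phi_q(\Lambda_q)$ are $(M,k\kappa)$-Gramians.
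\end{lemma}

For a single function, the assertion about resets is the elementary direction of the description of interpolation norms for Hilbert spaces; see \cite{donoghue}.

\medskip
\begin{pf}{Lemma~\ref{calculus}}
Put $F_q=A_q+\frac M2I$. Consider the families $(X_q)$ of positive definite matrices such that
\begin{gather*}
F_qX_q+X_qF_q^T\le0,\qquad F_q^TX_q+X_qF_q\le0,\\
K_{p,q}X_pK_{p,q}^T\le\kappa^2X_q,\qquad K_{p,q}^TX_qK_{p,q}\le\kappa^2X_p .
\end{gather*}
They form a convex cone that contains $(\Lambda_q)$. The last two inequalities say that the matrices $X_q^{\mp1/2}K_{p,q}X_p^{\pm1/2}$ have spectral norm at most $\kappa$. Hence inverting all $X_q$ interchanges the first two inequalities, and also the last two. The cone is therefore closed under inversion, and it contains $\big((\Lambda_q+t\Lambda_q^{-1})^{-1}\big)$ for all $t\ge0$.

By \eqref{cauer}, applying one function from $\cF$ in all modes preserves \eqref{flow} and \eqref{jump}. Since \eqref{flow} involves one mode at a time, it holds for $\phi_q(\Lambda_q)$. Finally,
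\[
K_{p,q}^T\phi_q(\Lambda_q)K_{p,q}\le ak^2K_{p,q}^T\phi(\Lambda_q)K_{p,q}
\le ak^2\kappa^2\phi(\Lambda_p)\le k^2\kappa^2\phi_p(\Lambda_p),
\]
and the other reset inequality follows in the same way.
\end{pf}

\section{Main results}

\subsection{An energy bound for the output error}

\begin{lemma}\label{clock}
Let $V_q$ be nonnegative quadratic forms in the joint state of $\Sigma$ and $\Sigma'$, and let $M,g_q\ge0$. Suppose that
\[
\dot V_q\le-MV_q+g_q^2|u|^2-|y-y'|^2\quad\text{in mode }q,
\]
and that $V_q(T^+)\le w_pV_p(T)$ at every switch from $p$ to $q$, where $1\le w_p\le e^{M\mu}$. Then $\cE_\mu(\Sigma,\Sigma')\le\max_qg_q\sqrt{w_q}$.
\end{lemma}

\begin{pf}{Lemma~\ref{clock}}
On $(T_{i-1},T_i]$ put $w(t)=\min\{e^{M(t-T_{i-1})},w_{q_i}\}$ and $W=wV_{q_i}$. Then $1\le w\le w_{q_i}$ and $\dot w\le Mw$, so that almost everywhere
\[
\dot W\le w_{q_i}g_{q_i}^2|u|^2-|y-y'|^2 .
\]
The dwell time gives $w(T_i)=w_{q_i}$, and therefore $W(T_i^+)\le W(T_i)$. Integrate, and use $W(0)=0$ and $W\ge0$.
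\end{pf}

\subsection{Balancing and truncation}

\begin{procedure}[\cite{gpaf}]\label{bt}
{\rm Given Gramians $P_q,Q_q$ and orders $0\le r_q\le n_q$:
\begin{enumerate}
\item Change coordinates in each mode, and transform the resets accordingly, so that $P_q=Q_q=\Lambda_q=\diag(\sigma_{q,1},\dots,\sigma_{q,n_q})$ with nonincreasing entries.
\item Partition all matrices after the first $r_q$ states of mode $q$. The reduced system $\hat\Sigma$ has the matrices $A_q^{11}$, $B_q^1$, $C_q^1$, $K_{p,q}^{11}$.
\end{enumerate}}
\end{procedure}

The first step changes neither the output nor $M$ and $\kappa$. For the rest of this section, $\Sigma$ is in balanced coordinates. Taking leading blocks in \eqref{flow} and \eqref{jump}, and dropping semidefinite terms, shows that the leading blocks of the $\Lambda_q$ are $(M,\kappa)$-Gramians of $\hat\Sigma$.

Assume that at least one state is discarded. Let $\cD_q=\{\sigma_{q,i}:i>r_q\}$, with repeated values counted once. Let $\theta$ and $\theta_{\min}$ be the largest and smallest elements of $\bigcup_q\cD_q$, and put
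\[
\tau_q=\sum_{\sigma\in\cD_q}\sigma,\qquad \tau=\max_q\tau_q,\qquad
c=\min\Big\{\sqrt{\coth1},\ e^{\theta^2/(5\tau^2)}\Big\}.
\]
Thus $1<c<1.146$ and $2\ln c<0.273$. We also write
\[
\bar\kappa=\max\{1,\kappa\},\qquad \delta=M\mu-2\ln\kappa .
\]

\subsubsection{Error bound}

We first treat Gramians that are scalar on the discarded states of each mode. The computations within a mode and at a reset follow \cite{sr,gpaf,hybrid}.

\begin{lemma}\label{flat}
Suppose that $P_q=Q_q=\Gamma_q=\diag(\hat\Gamma_q,\gamma_qI_{n_q-r_q})$ are $(M,\rho)$-Gramians, where $\gamma_q>0$ is arbitrary if $r_q=n_q$. Put $\gamma=\max_q\gamma_q$. If $M\mu\ge2\ln(\rho\gamma/\gamma_q)$ for all $q$, then
$\cE_\mu(\Sigma,\hat\Sigma)\le2\max\{1,\rho\}\gamma$.
\end{lemma}

\begin{pf}{Lemma~\ref{flat}}
For $x,z\in\mathbb R^{n_q}$ define
\[
V_q(x,z)=(x-z)^T\Gamma_q(x-z)+\gamma_q^2(x+z)^T\Gamma_q^{-1}(x+z).
\]
We evaluate this form at $z=(\hat x,0)$, where $\hat x$ is the state of $\hat\Sigma$. With $f=(0,A_q^{21}\hat x+B_q^2u)$, we have $y-\hat y=C_q(x-z)$ and
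\[
\dot x-\dot z=A_q(x-z)+f,\qquad \dot x+\dot z=A_q(x+z)+2B_qu-f .
\]
The terms of $\dot V_q$ that contain $f$ add up to $-4\gamma_qf^Tz=0$. By \eqref{flow}, all vectors $\xi,v$ satisfy
\[
2\xi^T\Gamma_qA_q\xi\le-M\xi^T\Gamma_q\xi-|C_q\xi|^2,\qquad
2\xi^T\Gamma_q^{-1}(A_q\xi+B_qv)\le-M\xi^T\Gamma_q^{-1}\xi+|v|^2 .
\]
Hence $\dot V_q\le-MV_q+4\gamma_q^2|u|^2-|y-\hat y|^2$.

At a switch from $p$ to $q$, the vector $z^+$ is $K_{p,q}z$ with its discarded coordinates set to zero. For general $x,z$, these coordinates contribute $2\gamma_q(|x_2|^2+|z_2|^2)$ to $V_q(x,z)$. Therefore
\[
V_q(x^+,z^+)\le V_q(K_{p,q}x,K_{p,q}z)\le(\rho\gamma/\gamma_p)^2V_p(x,z).
\]
Here we used \eqref{jump}, whose first inequality is equivalent to $K_{p,q}^T\Gamma_q^{-1}K_{p,q}\le\rho^2\Gamma_p^{-1}$. Apply Lemma~\ref{clock} with $g_p=2\gamma_p$ and $w_p=\max\{1,(\rho\gamma/\gamma_p)^2\}$.
\end{pf}

The next two lemmas construct such Gramians with the same $\gamma_q$ in all modes. They are diagonal in the balanced coordinates, so the reduced system is unchanged. The first makes $\gamma_q$ small, and the second keeps $\rho$ close to $\kappa$.

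\begin{lemma}\label{first}
There are diagonal $(M,c\kappa)$-Gramians $P_q=Q_q=\Gamma_q\ge\tau I$ whose entries with index $i>r_q$ all equal $\tau$.
\end{lemma}

\begin{pf}{Lemma~\ref{first}}
Define
\[
b_q(\lambda)=e^{-2(\tau-\tau_q)/\lambda}\prod_{\sigma\in\cD_q}\frac{\lambda-\sigma}{\lambda+\sigma},
\qquad \phi_q=\tau\,\frac{1+b_q}{1-b_q},\qquad \Gamma_q=\phi_q(\Lambda_q).
\]
We have $|b_q|<1$ on the right half-plane, and $b_q(\lambda)=1-2\tau/\lambda+O(\lambda^{-2})$ at infinity. Thus $\phi_q\in\cF$, and $\phi_q=\tau$ on $\cD_q$.

Let $\lambda$ be a diagonal entry of $\Lambda_q$. It either belongs to $\cD_q$ or exceeds every element of $\cD_q$. For $\lambda>\sigma$,
\[
\frac{\lambda-\sigma}{\lambda+\sigma}=e^{-2\artanh(\sigma/\lambda)},\qquad
\frac\sigma\lambda\le\artanh\frac\sigma\lambda\le\frac{\sigma}{\sqrt{\lambda^2-\sigma^2}} .
\]
It follows that $0\le b_q(\lambda)\le e^{-2\tau/\lambda}$, and that $b_q(\lambda)\ge e^{-2\tau/\sqrt{\lambda^2-\theta^2}}$ if $\lambda>\theta$. With the convention $\psi_\tau(0)=\tau$, this gives
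\begin{equation}\label{sandwich}
\tau\le\psi_\tau\Big(\sqrt{\max\{\lambda^2-\theta^2,0\}}\Big)\le\phi_q(\lambda)\le\psi_\tau(\lambda).
\end{equation}

We bound $\psi_\tau(\lambda)/\phi_q(\lambda)$ in two ways. First, $\phi_q(\lambda)\ge\max\{\lambda,\tau\}$. Since $\coth s$ decreases and $s\coth s$ increases, also $\psi_\tau(\lambda)\le\coth(1)\max\{\lambda,\tau\}$. So the ratio is at most $\coth1$.

Second, let $F(t)=\ln\coth(t^{-1/2})$, with $F(0)=0$. For $s=t^{-1/2}$ we have $F'(t)=s^3/\sinh2s\le2/5$, because
\[
\sinh2s\ge2s+\tfrac43s^3+\tfrac4{15}s^5\ge\big(\tfrac43+2\sqrt{8/15}\big)s^3\ge\tfrac52s^3 .
\]
Since $\ln(\psi_\tau(\lambda)/\tau)=F(\lambda^2/\tau^2)$, \eqref{sandwich} bounds the ratio by $e^{2\theta^2/(5\tau^2)}$.

Thus $c^{-2}\le\phi_q(\lambda)/\psi_\tau(\lambda)\le1$, and Lemma~\ref{calculus} applies.
\end{pf}

\begin{lemma}\label{second}
Let $k>1$, $\omega=(k-1)/(k+1)$ and $\gamma=\tau\ln3+\theta\ln(1/\omega)$. There are diagonal $(M,k\kappa)$-Gramians $P_q=Q_q=\Gamma_q$ whose entries with index $i>r_q$ all equal $k\gamma$.
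\end{lemma}

\begin{pf}{Lemma~\ref{second}}
Fix $q$. We first construct a function $g$, holomorphic on $\Re\zeta>0$ and real on $(0,\infty)$, such that
\begin{equation}\label{interp}
|g|\le\omega,\qquad g(1/\sigma)=e^{-2\gamma/\sigma}\quad(\sigma\in\cD_q).
\end{equation}
Put
\[
b(\zeta)=\prod_{\sigma\in\cD_q}\frac{1-\sigma\zeta}{1+\sigma\zeta},\qquad
f(\zeta)=\frac{e^{-2\gamma\zeta}}{b(\zeta)},\qquad a=\frac1{2\theta}.
\]
On the line $\Re\zeta=a$, each factor of $b$ has its least modulus at $\zeta=a$. By convexity, $\ln\frac{1+s}{1-s}\le2s\ln3$ for $0\le s\le\frac12$. On this line, therefore,
\[
|f|\le\exp\big((\tau\ln3-\gamma)/\theta\big)=\omega .
\]

Write $f=R+H$, where $R$ is the sum of the principal parts of $f$ at its simple poles $1/\sigma\ge2a$. Then $R$ is bounded and holomorphic on $\Re\zeta\le a$, and $H$ is bounded and holomorphic on $\Re\zeta\ge0$. Define
\[
g(\zeta)=b(\zeta)\big(R(\zeta)+H(\zeta+2a)\big).
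\]
Its singularities at the points $1/\sigma$ are removable. It is bounded on $\Re\zeta\ge0$, real on the positive axis, and agrees with $bf$ at the zeros of $b$.

The points $it$ and $2a+it$ are mirror images in the line $\Re\zeta=a$. Adding the Poisson formula for $R$ on the left of the line to that for $H$ on the right gives
\[
R(it)+H(2a+it)=\frac1\pi\int_{-\infty}^\infty\frac{a\,f(a+is)}{a^2+(s-t)^2}\,ds .
\]
Since $|b(it)|=1$, we get $|g(it)|\le\omega$. The maximum principle for bounded functions on a half-plane proves \eqref{interp}.

Now set
\[
\phi_q(\lambda)=\psi_\gamma(\lambda)+\gamma\Big(k-\frac{1+g(1/\lambda)}{1-g(1/\lambda)}\Big).
\]
The fraction has modulus at most $(1+\omega)/(1-\omega)=k$. So the added term is bounded and has nonnegative real part, and $\phi_q\in\cF$. By \eqref{interp}, $\phi_q=k\gamma$ on $\cD_q$. For $\lambda>0$ the fraction lies in $[1/k,k]$, and $\psi_\gamma(\lambda)\ge\gamma$. Hence
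\[
1\le\phi_q(\lambda)/\psi_\gamma(\lambda)\le1+k-1/k\le k^2 .
\]
Lemma~\ref{calculus} shows that $\Gamma_q=\phi_q(\Lambda_q)$ has the required properties.
\end{pf}

\begin{theorem}\label{main}
Let $\hat\Sigma$ be obtained from $(M,\kappa)$-Gramians of $\Sigma$ by Procedure~\ref{bt}. Let $\mu\ge0$ and $\delta=M\mu-2\ln\kappa$.
\begin{enumerate}
\item[(a)] If $\delta\ge2\ln c$, in particular if $\delta\ge0.273$, then
\[
\cE_\mu(\Sigma,\hat\Sigma)\le2\max\{1,c\kappa\}\,\tau
\le2\max\{1,1.146\,\kappa\}\,\max_q\sum_{i>r_q}\sigma_{q,i}.
\]
\item[(b)] If $0<\delta\le0.273$, then
\[
\cE_\mu(\Sigma,\hat\Sigma)\le3\bar\kappa\Big(\tau+\theta\ln\frac4\delta\Big).
\]
\item[(c)] If $\delta\ge2\ln(\theta/\theta_{\min})$, then $\cE_\mu(\Sigma,\hat\Sigma)\le2\bar\kappa\beta$, with $\beta$ as in \eqref{beta}.
\end{enumerate}
\end{theorem}

\begin{pf}{Theorem~\ref{main}}
(a) Apply Lemma~\ref{flat} to the Gramians of Lemma~\ref{first}, with $\rho=c\kappa$ and all $\gamma_q=\tau$.

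(b) Take $k=e^{\delta/2}$ in Lemma~\ref{second}. Then $M\mu=2\ln(k\kappa)$ and $\omega=\tanh(\delta/4)$. Lemma~\ref{flat} gives
\[
\cE_\mu(\Sigma,\hat\Sigma)\le2e^\delta\bar\kappa\big(\tau\ln3+\theta\ln\coth(\delta/4)\big).
\]
For $\delta\le0.273$ we have $2e^\delta<2.63$ and $\ln\coth(\delta/4)\le\ln(1+4/\delta)\le1.1\ln(4/\delta)$. Since $\ln3<1.1$, the claim follows.

(c) As in \cite{gpaf}, truncate in steps. Step $\ell$ removes the last remaining state of each mode with $\ell\le n_q-r_q$. Every intermediate system inherits balanced $(M,\kappa)$-Gramians. Apply Lemma~\ref{flat} with $\gamma_q=\sigma_{q,n_q-\ell+1}$ in the modes that lose a state, and $\gamma_q=\eta_\ell$ in the others. Its dwell-time condition holds because $\eta_\ell/\gamma_q\le\theta/\theta_{\min}$. So step $\ell$ has error at most $2\bar\kappa\eta_\ell$, and we sum over $\ell$.
\end{pf}

\begin{remark}
{\rm By Proposition~\ref{source}, part (a) covers every system admitted in Theorem 4.2 of \cite{gpaf}. Any $\mu\ge(2\ln\kappa+0.273)/M$ serves for all orders $r_q$. Always $\tau\le\beta$. If mode $q\in\{1,\dots,D\}$ discards the value $1$ and $q-1$ very small values, then $\beta=D$ while $\tau$ is close to $1$. If all modes have the same tail, the sum in the bound of \cite{hybrid} is at least $D\tau$.

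For $\kappa<1$ the theorem also applies with $\mu=0$. In particular, the error under arbitrary switching is at most $2\tau$ if $\kappa\le0.87$.}
\end{remark}

The assumption of \cite{gpaf} that the sums in \eqref{coupled} are positive definite can be replaced by stability of the individual modes.

\begin{corollary}\label{zero}
Let $\hat\Sigma$ be obtained from $(0,\kappa)$-Gramians, for instance from any positive definite solution of \eqref{coupled}. Suppose that all $A_q$ and $A_q^{11}$ are Hurwitz. Then for every $\varepsilon>0$ there is a $\mu$ with $\cE_\mu(\Sigma,\hat\Sigma)\le2(1+\varepsilon)\max\{1,c\kappa\}\tau$.
\end{corollary}

\begin{pf}{Corollary~\ref{zero}}
Let $V_q$ be the forms in the proof of Lemma~\ref{flat}, built from the Gramians of Lemma~\ref{first}. They are positive definite in $(x,\hat x)$. A small multiple $L_q$ of a quadratic Lyapunov function for $\diag(A_q,A_q^{11})$ satisfies $0\le L_q\le V_q$ and $\dot L_q\le-aV_q+4\tau^2|u|^2$, with some $a>0$ common to all modes. Apply Lemma~\ref{clock} to $V_q+\varepsilon L_q$, with decay rate $\varepsilon a/(1+\varepsilon)$, $g_q^2=4(1+\varepsilon)\tau^2$ and $w_q=(1+\varepsilon)\max\{1,c^2\kappa^2\}$.
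\end{pf}

\subsubsection{Stability preservation}

\begin{proposition}\label{stable}
If $M>0$ and $\delta>0$, then $\Sigma$ and $\hat\Sigma$ are exponentially stable, uniformly over the signals with dwell time $\mu$.
\end{proposition}

\begin{pf}{Proposition~\ref{stable}}
This is the usual multiple Lyapunov function argument \cite{liberzon}. For $u=0$, the form $V=x^TQ_qx$ satisfies $V(t)\le\kappa^{2j}e^{-Mt}V(0)$, where $j$ counts the switches before $t$. This suffices if $\kappa\le1$. Otherwise $\mu>0$ and $j\le t/\mu$, so $V(t)\le e^{-\delta t/\mu}V(0)$. The same applies to $\hat\Sigma$, which has $(M,\kappa)$-Gramians.
\end{pf}

No error bound of the above kind exists for $\delta<0$. The scalar system with $A_q=-(M+\varepsilon)/2$, $B_q=C_q=\sqrt\varepsilon$ and $K_{p,q}=\kappa$ has $(M,\kappa)$-Gramians equal to $1$. It has infinite gain if $\varepsilon\mu<-\delta$, so discarding its state causes an infinite error.

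\subsection{Reduced models with a feedthrough term}

We now allow the reduced output to be $\tilde y=\tilde C_q\tilde x+\tilde D_qu$. Passing from Gramians with a repeated smallest singular value to a reduced model is a known technique; see \cite{glover,bdg}. Lemma~\ref{first} supplies such Gramians for all modes at once.

We use the projection lemma \cite{ga}. Let $\Psi$ be a quadratic form and let $U,W$ be linear maps on a finite-dimensional space. The lemma states that some matrix $\Theta$ makes $\Psi(h)+2(Uh)^T\Theta Wh$ negative definite if and only if $\Psi$ is negative definite on $\ker U$ and on $\ker W$.

\begin{theorem}\label{half}
In the setting of Theorem~\ref{main}, let $M>0$ and $\delta>2\ln c$. There is an LSS $\tilde\Sigma$ of orders $(r_q)$ with a feedthrough term such that
\[
\cE_\mu(\Sigma,\tilde\Sigma)\le\max\{1,c\kappa\}\,\tau .
\]
It is exponentially stable, uniformly over the signals with dwell time $\mu$.
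\end{theorem}

\begin{pf}{Theorem~\ref{half}}
Choose $0<M'<M$ with $M'\mu>2\ln(c\kappa)$, and take $\Gamma_q$ from Lemma~\ref{first}. The matrix $\Gamma_q-\tau^2\Gamma_q^{-1}$ is positive semidefinite of rank at most $r_q$. Write it as $N_qN_q^T$ with $N_q\in\mathbb R^{n_q\times r_q}$. Then
\[
X_q=\begin{bmatrix}\Gamma_q&N_q\\N_q^T&I\end{bmatrix}>0,\qquad (X_q^{-1})_{11}=\tau^{-2}\Gamma_q .
\]

\emph{Modes.} Omit the index $q$ and let $\xi=(x,\tilde x)$. We want the form
\begin{equation}\label{lmi}
2\xi^TX\begin{bmatrix}Ax+Bu\\\tilde A\tilde x+\tilde Bu\end{bmatrix}+M'\xi^TX\xi
+2v^T(Cx-\tilde C\tilde x-\tilde Du)-|v|^2-\tau^2|u|^2
\end{equation}
to be negative definite in $h=(\xi,u,v)$. This is the setting of the projection lemma, with
\[
\Theta=\begin{bmatrix}\tilde A&\tilde B\\\tilde C&\tilde D\end{bmatrix},\qquad
Wh=(\tilde x,u),\qquad Uh=((X\xi)_2,-v).
\]
On $\ker W$ the form equals
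\[
x^T(A^T\Gamma+\Gamma A+M'\Gamma)x+2v^TCx-|v|^2 .
\]
On $\ker U$ we may write $X\xi=(\tau^2\zeta,0)$. Then $x=\Gamma\zeta$, and the form equals
\[
\tau^2\big(\zeta^T(A\Gamma+\Gamma A^T+M'\Gamma)\zeta+2\zeta^TBu-|u|^2\big).
\]
Both are negative definite by \eqref{flow}, since $M'<M$. So $\Theta$ exists. Taking $v=y-\tilde y$ in \eqref{lmi} shows that $V_q=\xi^TX_q\xi$ satisfies
\[
\dot V_q\le-M'V_q+\tau^2|u|^2-|y-\tilde y|^2 .
\]

\emph{Resets.} Let $\rho>c\kappa$, $K=K_{p,q}$ and $J=\diag(K,\tilde K)$. The inequality $J^TX_qJ<\rho^2X_p$ means that
\[
2\zeta^TJ\xi-\rho^2\xi^TX_p\xi-\zeta^TX_q^{-1}\zeta
\]
is negative definite in $(\xi,\zeta)$. The unknown occurs only in the term $2\zeta_2^T\tilde K\xi_2$. Negative definiteness on $\{\xi_2=0\}$ is equivalent to $K^T\Gamma_qK<\rho^2\Gamma_p$. On $\{\zeta_2=0\}$ it is equivalent to $K\Gamma_pK^T<\rho^2\Gamma_q$. Both hold, so $\tilde K$ exists. These solutions stay bounded as $\rho\downarrow c\kappa$, and a limit point $\tilde K_{p,q}$ satisfies $J^TX_qJ\le c^2\kappa^2X_p$.

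Lemma~\ref{clock}, with rate $M'$, $g_q=\tau$ and $w_q=\max\{1,c^2\kappa^2\}$, gives the error bound. The proof of Proposition~\ref{stable}, applied to $V_q$, gives stability.
\end{pf}

For $\kappa\le1.74$, this bound is strictly smaller than $2\beta$, whatever the singular values are.

\section{Examples}

\subsection{Small systems with two modes}

\begin{theorem}\label{sharp}
Let $\kappa>0$ and $0<\alpha<1$.
\begin{enumerate}
\item[(a)] There is a two-mode LSS with $n_q=2$, $r_q=1$, Gramians with $M>0$ and reset gain $\kappa$, and $\tau=\beta=1$, such that $\cE_\mu(\Sigma,\hat\Sigma)\ge2\alpha\bar\kappa$ for every $\mu$. The Gramians can be taken to solve \eqref{coupled} with positive definite sums.
\item[(b)] For every $r\ge0$ there is a two-mode LSS with $n_q=r+1$, $r_q=r$, and Gramians with $M>0$ and reset gain $\kappa$, with the following property. Every LSS $\Sigma'$ of orders at most $r$, with or without feedthrough, satisfies $\cE_\mu(\Sigma,\Sigma')\ge\alpha\bar\kappa\tau$ for every $\mu$.
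\end{enumerate}
\end{theorem}

\begin{pf}{Theorem~\ref{sharp}}
In both parts let $K_{1,2}=\kappa I$ and $K_{2,1}=\min\{\kappa,\kappa^{-1}\}I$. Both modes will have the same Gramian $P_q=Q_q=\Lambda$, so the reset gain is $\kappa$. Let $\varepsilon>0$ be small and put $b=\sqrt{2-2\varepsilon}$.

(a) Put $g=2\sqrt{1-\varepsilon}$, $\Lambda=\diag(\varepsilon^{-1},1)$ and
\[
A_1=\begin{bmatrix}-\varepsilon&\varepsilon g\\0&-1\end{bmatrix},\quad A_2=-I,\quad
B_1=B_2=\begin{bmatrix}0\\b\end{bmatrix},\quad C_1=0,\quad C_2=b\Lambda^{1/2}.
\]
For $M=0$, the left sides of \eqref{flow} in mode 1 are
\[
\begin{bmatrix}-2&\varepsilon g\\\varepsilon g&-2\varepsilon\end{bmatrix}<0,\qquad
\begin{bmatrix}-2&g\\g&-2\end{bmatrix}<0 .
\]
In mode 2 they are diagonal and negative definite. So \eqref{flow} holds with some $M>0$. Since $B_q^1=0$, we have $\hat y=0$.

Mode 2 alone has gain $b^2$, so $\cE_\mu\ge2-2\varepsilon$. The solution of $A_1Y+YA_1^T+B_1B_1^T=0$ has $Y_{11}=4\varepsilon(1-\varepsilon)^2/(1+\varepsilon)$. During a long stay in mode 1, an input of norm one can therefore bring $x_1^2$ arbitrarily close to $Y_{11}$. Then switch to mode 2 for a long time, with $u=0$. The energy of the first output approaches $\kappa^2(1-\varepsilon)\varepsilon^{-1}x_1^2$. Hence, for every $\mu$,
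\[
\cE_\mu^2\ge4\kappa^2(1-\varepsilon)^3/(1+\varepsilon).
\]
The two lower bounds give the first assertion when $\varepsilon$ is small.

To obtain \eqref{coupled}, choose $\nu>\kappa^2/M$. For $p\ne q$,
\[
R_q=-\nu(A_q\Lambda+\Lambda A_q^T+B_qB_q^T)-K_{p,q}\Lambda K_{p,q}^T\ge(\nu M-\kappa^2)\Lambda>0 .
\]
Replace $A_q$ by $\nu A_q$ and $B_q$ by $[\sqrt\nu B_q,\ R_q^{1/2}]$, and extend $\sqrt\nu C_q$ by rows in the dual way. Then $\Lambda$ solves \eqref{coupled}. The sums are positive definite because the resets are invertible. Rescaling time turns the dwell time $\mu$ into $\mu/\nu$ and preserves induced norms. Adding inputs and outputs cannot decrease the error. So the lower bound still holds for every dwell time.

(b) Let $\Lambda=\diag(\sigma_1,\dots,\sigma_{r+1})$ have decreasing positive entries, and let $A_q=-I$, $B_q=C_q=b\Lambda^{1/2}$. Then $M=2\varepsilon$ and $\tau=\sigma_{r+1}$.

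Consider the map from inputs on $[0,T]$ to outputs on $[T,2T]$. Use either a signal that stays in mode 1 on $[0,2T]$, or one that switches from 1 to 2 at time $T$. For one of these choices, the singular values of the map are
\[
\bar\kappa(1-\varepsilon)(1-e^{-2T})\sigma_i,\qquad 1\le i\le r+1 .
\]
The corresponding map of $\Sigma'$ factors through its state at time $T$, so it has rank at most $r$. The norm of the difference is thus at least the smallest of these values. Let $T\to\infty$ and take $\varepsilon\le1-\alpha$.
\end{pf}

Thus the constant in Theorem~\ref{main}(c) is optimal for every $\kappa$. The constants in Theorems~\ref{main}(a) and~\ref{half} are optimal for $\kappa\le0.87$, and within a factor $1.146$ of optimal for all $\kappa$.

\begin{remark}
{\rm For $\kappa>1$ and $\alpha>1/\kappa$, part (a) contradicts Theorems 4.1 and 4.2 of \cite{gpaf} as stated. Their Assumption 4.3 was verified above, and their Assumption 4.4 holds for any system with a sufficiently small constant. Dividing the state of mode 2 by $\kappa$ even makes both resets equal to $I$. The proof in \cite{gpaf} drops an exponential weight from the integral of $4\beta^2|u|^2-|y-\hat y|^2$, and this integrand has no fixed sign.}
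\end{remark}

\subsection{Many modes and a short dwell time}

The second example shows that the logarithm in Theorem~\ref{main}(b) has the right order. It also shows that the sum over all modes in \cite{hybrid} is asymptotically attained. So for $\kappa=1$, a dwell time is needed if BT is to satisfy a bound by a constant multiple of $\tau$.

\begin{theorem}\label{log}
Let $\delta>0$ be sufficiently small, and let $d=\lfloor\frac1{320}\ln\frac2\delta\rfloor$. There is a single-input single-output LSS with $d+1$ modes, $(M,1)$-Gramians with $M>0$, orders $r_q\ge n_q-1$ and $\tau=\theta=\beta=1$, such that for $\mu=\delta/M$
\[
\cE_\mu(\Sigma,\hat\Sigma)\ge2\sum_q\tau_q-2=\tfrac32(d-1).
\]
\end{theorem}

\begin{pf}{Theorem~\ref{log}}
Put $N=10d$, $\varepsilon=e^{-80d}$, $M=2\varepsilon$ and $h=\mu/d$. Then $\mu\le\varepsilon^3$. In this proof, $O(t)$ denotes a quantity whose norm is at most $t$ times a fixed polynomial in $d$, and $o(1)$ refers to $d\to\infty$. For $1\le i,j\le N$ and $1\le q\le d$, let
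\[
\lambda_i=2+\frac iN,\quad s_q=\frac{d+q}{2d},\quad
S_{ij}=\frac1{\lambda_i+\lambda_j},\quad
v_q=\sqrt{s_q}\,(\Lambda-s_qI)^{-1}\one,
\]
where $\Lambda=\diag(\lambda_i)$ and $\one=(1,\dots,1)^T$. The Cauchy matrix $S$ is positive definite and satisfies $S\Lambda+\Lambda S=\one\one^T$. Also $|v_q|^2\le N$.

\medskip\noindent\emph{Step 1: the system.}
Mode $0$ has order $N$, with $A_0=-S-\varepsilon I$, $B_0=C_0^T=\one$ and $P_0=Q_0=\Lambda$. Mode $q\ge1$ has order $N+1$, with $A_q=-\varepsilon I$, $B_q=0$ and $C_q=0$. Its Gramians are $P_q=\diag(P_q',s_q)$ and $Q_q=\diag(Q_q',s_q)$, where
\[
P_q'=(\Lambda^{-1}-hs_q^{-1}v_qv_q^T)^{-1},\qquad Q_q'=\Lambda-hs_qv_qv_q^T .
\]
Both matrices are $\Lambda+O(h)$, and \eqref{flow} holds in all modes.

Let $G_q={P_q'}^{-1/2}({P_q'}^{1/2}Q_q'{P_q'}^{1/2})^{1/2}{P_q'}^{-1/2}$ and $J_q=\diag(G_q,1)$, so that $J_qP_qJ_q=Q_q$. Define
\[
K_{0,q}=\begin{bmatrix}I\\\sqrt h\,v_q^T\end{bmatrix},\qquad
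K_{q,0}=K_{0,q}^TJ_q=\begin{bmatrix}G_q&\sqrt h\,v_q\end{bmatrix},
\]
and let all other resets be zero. Then $K_{0,q}^TQ_qK_{0,q}=\Lambda$ and $K_{0,q}^TP_q^{-1}K_{0,q}=\Lambda^{-1}$. The latter implies $K_{0,q}\Lambda K_{0,q}^T\le P_q$. It follows that $K_{q,0}P_qK_{q,0}^T=\Lambda$ and $K_{q,0}^T\Lambda K_{q,0}\le J_qP_qJ_q=Q_q$. So \eqref{jump} holds with $\kappa=1$.

Take $r_q=N$ in all modes. In mode $q\ge1$, the singular values other than $s_q$ are at least $2-o(1)$. Up to a change of the reduced coordinates, BT therefore deletes the last state of these modes. Thus $\tau_0=0$, $\tau_q=s_q$ and $2\sum_q\tau_q=(3d+1)/2$.

\medskip\noindent\emph{Step 2: averaging.}
The matrices that are inverted or have their roots taken in $G_q$ have spectra in a fixed compact subset of $(0,\infty)$. By Cauchy's integral formula, their Taylor remainders are bounded independently of the dimension. Hence $G_q=I+hZ+O(h^2)$. The first-order terms of $G_qP_q'G_q=Q_q'$ give
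\[
Z\Lambda+\Lambda Z=-s_qv_qv_q^T-s_q^{-1}\Lambda v_qv_q^T\Lambda .
\]
Since $\lambda_i\lambda_j+s_q^2=(\lambda_i-s_q)(\lambda_j-s_q)+s_q(\lambda_i+\lambda_j)$, the solution is $Z=-S-v_qv_q^T$. So the full and the reduced resets satisfy
\begin{equation}\label{trip}
K_{q,0}K_{0,q}=I-hS+O(h^2),\qquad
\hat K_{q,0}\hat K_{0,q}=I-h(S+v_qv_q^T)+O(h^2).
\end{equation}

Run through the modes $0,1,0,2,\dots,0,d$ periodically, staying for time $\mu$ in each. Let $u=1$ in mode $0$ and $u=0$ otherwise. By \eqref{trip}, one period of $\Sigma$ acts as
\[
x\mapsto\big(I-d\mu H+O(\mu^2)\big)x+d\mu\one+O(\mu^2),\qquad H=(1+d^{-1})S+2\varepsilon I .
\]
The same holds for $\hat\Sigma$ with $\hat H=H+d^{-2}\sum_qv_qv_q^T$ in place of $H$.

Both $H$ and $\hat H$ are symmetric and at least $2\varepsilon I$. Since $\mu\le\varepsilon^3$, both period maps are contractions. Their fixed points are $H^{-1}\one+O(\mu\varepsilon^{-2})$ and $\hat H^{-1}\one+O(\mu\varepsilon^{-2})$. On the limiting periodic orbits, the states in mode $0$ stay within $O(\mu\varepsilon^{-1})$ of these fixed points. The input is supported in mode $0$. Cutting it off after more and more periods therefore gives
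\begin{equation}\label{dc}
\cE_\mu(\Sigma,\hat\Sigma)\ge\one^TH^{-1}\one-\one^T\hat H^{-1}\one-o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the two static gains.}
Put $L=2\sum_i\lambda_i$. Define vectors $a,b,\alpha$ by the partial fraction expansions
\begin{align}
R(\zeta):=\prod_i\frac{\zeta-\lambda_i}{\zeta+\lambda_i}&=1-\sum_j\frac{a_j}{\zeta+\lambda_j},\label{pf1}\\
R(\zeta)\prod_q\frac{\zeta+s_q}{\zeta-s_q}&=1-\sum_j\frac{b_j}{\zeta+\lambda_j}-\sum_q\frac{\alpha_q\sqrt{s_q}}{\zeta-s_q}.\label{pf2}
\end{align}
Because the $s_q$ are equally spaced,
\[
\prod_{p\ne q}\frac{s_p+s_q}{|s_p-s_q|}\le\frac{(4d)^{d-1}}{(q-1)!\,(d-q)!}\le\frac{(8d)^{d-1}}{(d-1)!}\le(8e)^d .
\]
The same product for the $\lambda_i$ is at most $(12e)^N$. Moreover, $|R(s_q)|\le(5/7)^N$. Taking residues gives
\[
|a_j|\le6(12e)^{10d}\le6e^{35d},\qquad |\alpha_q|\le2(8e)^d(5/7)^{10d}\le2e^{-d/4}.
\]

Evaluate \eqref{pf1} at the $\lambda_i$ and expand it at infinity. This gives $Sa=\one$ and $\one^Ta=L$. Since $H\le(1+d^{-1})(S+2\varepsilon I)$,
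\begin{equation}\label{full}
(1+d^{-1})\one^TH^{-1}\one\ge2\,\one^Ta-a^T(S+2\varepsilon I)a=L-2\varepsilon|a|^2=L-o(1).
\end{equation}

Treat \eqref{pf2} in the same way, and also evaluate it at its zeros $-s_q$. This gives
\[
\one=Sb+\sum_q\alpha_qv_q,\qquad \one^Tb=L-2\sum_qs_q+o(1),\qquad v_q^Tb=\sqrt{s_q}+o(1),
\]
uniformly in $q$. Hence $b^TSb=L-2\sum_qs_q+o(1)$. By the first identity and the Cauchy--Schwarz inequality, every $x$ satisfies
\[
(\one^Tx)^2\le\big(b^TSb+d(d+1)|\alpha|^2\big)\Big(x^TSx+\frac1{d(d+1)}\sum_q(v_q^Tx)^2\Big).
\]
The last factor is at most $x^T\hat Hx/(1+d^{-1})$. With $x=\hat H^{-1}\one$ we obtain
\begin{equation}\label{reduced}
(1+d^{-1})\one^T\hat H^{-1}\one\le L-2\sum_qs_q+o(1).
\end{equation}

Combining \eqref{dc}, \eqref{full} and \eqref{reduced} gives
\[
\cE_\mu(\Sigma,\hat\Sigma)\ge\frac d{d+1}\cdot\frac{3d+1}2-o(1)\ge\frac{3d+1}2-2
\]
for all large $d$.
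\end{pf}

\section{Conclusion}

Once the dwell time satisfies $M\mu\ge2\ln\kappa+0.273$, the error of mode-wise balanced truncation is controlled by the reset gain and the largest tail of a single mode. This holds for any number of modes and any truncation orders, and it covers the Gramians defined by coupled Lyapunov equations. Between this dwell time and the stability threshold, a logarithmic term appears. For $M>0$, a reduced model with feedthrough halves the first bound, and its constant is within a factor $1.146$ of the best that any reduced LSS of the same orders can guarantee.

Two questions remain. We do not know whether $c$ can be replaced by $1$ for long dwell times. Also, the logarithmic lower bound is proved for balanced truncation with $\kappa=1$, and we do not know whether it holds for all reduced LSS of the same orders.

\end{document}
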